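# Honest expected length for transported complier effects under sequential recruitment

Claude

*Autonomous unpublished manuscript*

## Abstract

An encouragement experiment with first stage $\mu$ ordinarily needs of order $\mu^{-2}$ units before a confidence set for the complier effect is informative. This paper determines how much of that cost can be removed by design. The experimenter sees target covariates and recruits $n$ source units sequentially, choosing each unit's covariate stratum and encouragement. Strata can be revisited without limit. Receipt is binary and monotone, outcomes are bounded, and no model relates compliance or outcomes to the covariates.

Fix any distribution of the stratum complier and always-taker shares, with the always-taker share bounded away from one. Over the laws with that distribution, we find the minimax expected length of a finite-sample honest confidence set. Our bounds match within a factor of order $\log n$, and within a constant factor when there are no always-takers. One procedure attains them at all such distributions. Without always-takers the length has order

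$$
\min\Big\{1,\ (n\mu)^{-1/2}+\mathbb E\big[\min\{1,(\sqrt n\,c(X))^{-1}\}\,\big|\,\text{complier}\big]\Big\},
$$

where $c(x)$ is the complier share in stratum $x$. In an explicit family, order $\mu^{-1}$ units suffice. In the same family, every design that fixes its strata in advance needs at least order $\mu^{-3/2}$ units, and independent sampling from a nonatomic covariate law needs at least order $\mu^{-2}$.

## 1 Introduction

Low take-up makes encouragement experiments expensive. The complier effect is an intention-to-treat contrast divided by the complier share $\mu$ [Imbens and Angrist, 1994], so $n$ units usually carry information of order $n\mu^2$. Anderson–Rubin and Fieller sets remain valid when this quantity is small, but they are then long [Anderson and Rubin, 1949, Fieller, 1954, Staiger and Stock, 1997].

CausalSmith [2026] showed that no other analysis does better in the worst case. That paper transports the effect to a target population and draws the source sample independently from a given covariate law. Its minimax expected length is governed by $n\mu^2/\kappa_n$, where $\kappa_n\ge1$ is the Kish dispersion of the transport weights.

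An experimenter, however, can choose the source covariate law and revise it as take-up is observed. It is not clear how much this can help. The strata that contain compliers are unknown and may far outnumber the units. Favoring strata with high take-up changes the estimand. An honest set must also account for compliers in the strata that were abandoned.

This paper optimizes over the sequential design and the confidence set together. Let $c(x)$ and $a(x)$ be the complier and always-taker shares in stratum $x$, and let $r=a+c$ be take-up under encouragement. We call the target distribution of $(a,c)$ the *compliance profile*. The rate index is

$$
t_n^\star=\frac{n\mu^2}{\kappa_n^\star},\qquad
\sqrt{\kappa_n^\star}=\mathbb E_T\min\{1,\sqrt n\,c\}+\mathbb E_T\sqrt r+\big(\mathbb E_T[c^2/r]\big)^{1/2}+n^{-1/2}.
\tag{1}
$$

The quantity $\kappa_n^\star$ replaces the Kish dispersion. It never exceeds 16, and it can be far below one.

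Theorem 1 gives a lower bound of order $\min\{1,(t_n^\star)^{-1/2}\}$ at every profile with $a$ bounded away from one. The bound covers all sequential designs, including designs tailored to the profile. Theorems 3 and 4 give procedures that need neither the profile nor transport weights. They match the bound within a constant when there are no always-takers, and within order $\log n$ in general. All results are finite-sample and assume that a stratum can be revisited without limit.

Three consequences follow.

- Without always-takers, the minimax length tends to zero exactly when $n\mu\to\infty$ and $\sqrt n\,c(X)\to\infty$ in probability among target compliers. This can happen while $n\mu^2\to0$.
- The full gain requires sequential recruitment. Designs that fix their strata in advance have strength at most of order $n\mathbb E_T[c^2]$ (Theorem 2).
- Widespread always-takers limit the gain. If $a\ge a_0$ everywhere, then $t_n^\star\le n\mu^2/a_0$.

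Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the lower bounds, Section 5 constructs the procedures, and Section 6 discusses their scope. The appendices contain the proofs.

## 2 Related work

### 2.1 Comparison with the closest results

CausalSmith [2026] supplies the length criterion, the compact parameter range, and the idea of tilting complier outcomes to obtain a lower bound. The estimand is that of Chen and Huang [2025]. The frontier in CausalSmith [2026] holds the sampling geometry fixed and takes the worst case over compliance. We hold the compliance profile fixed and optimize the sampling.

Smucler et al. [2025] show that, at a fixed law under independent sampling, the score confidence set agrees to first order with the Wald interval of the doubly robust estimator. They do not vary the design.

Joffe and Brensinger [2003], Coussens and Spiess [2021] and Abadie et al. [2024] gain precision by weighting or selecting groups according to compliance. Under heterogeneous effects, compliance weighting changes the estimand. Hazard and Löwe [2023] drop groups whose first stage appears to be zero. These methods analyze a given sample. Our procedures choose the sample and cover the original estimand at every law.

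Hahn et al. [2011] adapt treatment probabilities, and Oprescu et al. [2025] adapt encouragement probabilities. Covariates arrive independently in both papers, and the asymptotic theory in the second bounds compliance away from zero. Other designs collect extra information about compliance, through a placebo arm [Nickerson, 2005] or stated preferences [Kaji, 2026]. We observe only receipt and outcomes.

Lee and Valiant [2021] have the closest sampling model. They draw coins from an infinite population, flip them adaptively, and estimate the fraction whose bias lies above a known gap. Our problem has no gap. Its difficulty depends on a whole unknown profile, and the bias from discarded strata must be bounded from the data.

Several of our tools are classical. Keeping a cluster after one success and then sampling it until further successes is the Mitofsky–Waksberg design [Waksberg, 1978]; see also Haldane [1945] and Thompson [1990]. Reweighted random horizons appear in McLeish [2011] and Rhee and Glynn [2015], and curved stopping boundaries in Robbins [1970]. Noack and Rothe [2024] add a bias allowance to an Anderson–Rubin inversion. Our lower bounds use the length identity of Pratt [1961]. The benchmark follows Cai et al. [2013] in requiring coverage everywhere while evaluating length locally. Our contributions are the index (1), the lower bound over all designs, and its simultaneous attainment.

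## 3 Setup and assumptions

Write $\Theta=[-1,1]$, and let $\lambda$ denote Lebesgue measure. The letter $K$ denotes a numerical constant, and $K_\alpha$ a constant depending only on the noncoverage level $\alpha\in(0,1)$. Both may change between lines. We set $0/0=0$.

### 3.1 Responses, transport, and recruitment

A covariate value $x$ in a measurable space $\mathcal X$ is called a stratum.

**Assumption 1 (Response laws).** Each stratum has a law $P_x$, measurable in $x$, for the potential receipts and outcomes $(D(0),D(1),Y(0),Y(1))$ of a source unit. Receipt is binary, $D(0)\le D(1)$, and outcomes lie in $[0,1]$. A unit given encouragement $z$ reveals $D=D(z)$ and $Y=Y(D)$.

Define

$$
a(x)=P_x\{D(0)=1\},\qquad c(x)=P_x\{D(1)>D(0)\},\qquad r(x)=a(x)+c(x),
$$

and let $\Delta(x)=\mathbb E_{P_x}[Y(D(1))-Y(D(0))]$. Only compliers contribute to $\Delta$, so $|\Delta|\le c$.

**Assumption 2 (Transport).** The target population has covariate law $P_T$ and satisfies the same support, monotonicity and exclusion conditions. Its conditional intention-to-treat contrast is $\Delta$, and its complier share is $\mu=\mathbb E_T[c]>0$.

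As in CausalSmith [2026, Theorem 1], the target complier effect is then

$$
\theta=\mathbb E_T[\Delta]/\mu\in\Theta .
$$

**Assumption 3 (Recruitment).** The experimenter observes $n$ independent draws $X_1,\dots,X_n$ from $P_T$ and then recruits at most $n$ source units. Each unit's stratum $x$ and encouragement $z$ may depend on all earlier data and on auxiliary randomness. Given the past, the unit is a fresh draw from $P_x$.

This describes a sampling frame with large strata, such as districts or market segments. The number of strata is unrestricted, and a nonatomic $P_T$ represents very many of them.

Continuous covariates can also be grouped into cells, provided recruits within each cell follow the target covariate law. Rejection sampling arranges this when the density ratio is known and bounded, and only enrolled units count toward the budget.

### 3.2 Model classes and risk

Let $\mathcal P$ be the class of all $P=(P_T,(P_x)_x)$ satisfying Assumptions 1 and 2.

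**Definition 1 (Honest procedure).** A procedure is a design as in Assumption 3 together with a set $C\subseteq\Theta$ whose graph is measurable in the data and the parameter. It is honest if $\Pr_P\{\theta\in C\}\ge1-\alpha$ for every $P\in\mathcal P$.

**Definition 2 (Profile and value).** The profile of $P$ is the law $F$ of $(a(X),c(X))$ under $P_T$. Let $\mathcal P(F)$ be the set of laws with profile $F$. With $\mathcal X=[0,1)$, define

$$
V_n^\star(F)=\inf_{\text{honest procedures}}\ \sup_{P\in\mathcal P(F)}\mathbb E_P\lambda(C).
$$

The profile determines $\mu$ and the index (1). It does not say which strata contain the compliers. The infimum allows a different procedure for each $F$, but each must cover on all of $\mathcal P$.

The next condition is needed only for lower bounds.

**Assumption 4 (Baseline receipt).** For some $\varepsilon\in(0,1]$, $a\le1-\varepsilon$ holds $F$-almost surely.

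Noncompliance is *one-sided* when $a=0$. In that case Assumption 4 holds with $\varepsilon=1$.

## 4 Minimax lower bounds

Put $k_0=(1-\alpha)^2\sqrt\varepsilon/64$.

**Theorem 1 (Sequential lower frontier).** Let $n\ge1$.

1. For every profile $F$ satisfying Assumption 4,
$$
V_n^\star(F)\ge k_0\min\{1,(t_n^\star)^{-1/2}\}.
$$
The bound holds even if $P_T$ is known to be uniform on $[0,1)$.

2. Fix any $\mathcal X$, any $P_T$, and any share functions $(a,c)$ with $\mu>0$ and $a\le1-\varepsilon$ everywhere. Let $P$ have these shares, with potential outcomes that are fair coins independent of compliance type. Every honest procedure satisfies
$$
\mathbb E_P\lambda(C)\ge k_0\min\Big\{1,\ \frac{\mathbb E_T\min\{1,\sqrt n\,c\}+\mathbb E_T\sqrt r}{\sqrt n\,\mu}\Big\}.
$$

By part 2, the first two terms of (1) remain even with few strata and a design tailored to the location of the compliers. The other two terms come from sampling the strata. When $F$ is one-sided, every law used in the proof is one-sided, so knowing this fact does not improve the rate.

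Call a design *preplanned* if its $n$ strata are chosen before any source response is seen. Strata may repeat, and encouragements may still be adaptive.

**Theorem 2 (Preplanned designs).** Let $\mathcal X=[0,1)$ and let $F$ satisfy Assumption 4. Every honest procedure with a preplanned design satisfies

$$
\sup_{P\in\mathcal P(F)}\mathbb E_P\lambda(C)\ge k_0\min\{1,(n\mathbb E_F[c^2])^{-1/2}\}.
$$

If its strata are almost surely distinct when $P_T$ is uniform, the bound improves to $k_0\min\{1,(n\mu^2)^{-1/2}\}$. Both bounds hold even if $P_T$ is known to be uniform.

The second case includes independent sampling from any nonatomic source covariate law. For such designs the $n\mu^2$ barrier applies at every profile satisfying Assumption 4.

## 5 Learning where to recruit

Both procedures replace the target sample by a sparse, randomly weighted sample that retains most of the complier mass in expectation. They then recruit in proportion to the weights. The bounds in Theorems 3 and 4 hold on every measurable space $\mathcal X$.

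A *pair* at $x$ consists of one encouraged and one unencouraged unit. Its receipt difference and outcome difference, taken as encouraged minus unencouraged, have means $c(x)$ and $\Delta(x)$. The following steps use the first $m$ target covariates and fresh source units throughout.

**Waiting step with cap $b$.** For each $j\le m$, encourage one unit at $X_j$ and record its receipt $I_j$. If $I_j=0$, set $G_j=J_j=0$. Otherwise encourage further units at $X_j$ until one takes treatment or $b$ have been tried. Let $G_j$ be the number of further units, and let $J_j$ indicate that none of them took treatment.

**Measurement step with weights $W_j\ge0$.** Put $\bar W=m^{-1}\sum_jW_j$. At each $X_j$ with $W_j>0$, recruit $\lceil W_j/\bar W\rceil$ pairs. Let $\bar y_j$ and $\bar d_j$ be their mean outcome and receipt differences, and set

$$
\hat A=\frac1m\sum_jW_j\bar y_j,\qquad \hat B=\frac1m\sum_jW_j\bar d_j .
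$$

Terms of weight zero are omitted. This step uses at most $4m$ units.

**Inversion step.** Given a statistic $\hat\beta$ for the omitted complier mass and a scale statistic $\hat s$, return

$$
C=\big\{\vartheta\in\Theta:\ |\hat A-\vartheta\hat B|\le2\hat\beta+L_\alpha\hat s/\sqrt m\big\}.
\tag{2}
$$

Here $L_\alpha$ is a numerical constant times $\alpha^{-3/2}$, specified through Lemma 3.

**Algorithm 1 (Waiting-time weights).** Put $m=\lfloor n/7\rfloor$ and $b=\lceil\sqrt m\rceil$. If $m=0$, return $\Theta$.

1. Run the waiting step. Stop and return $\Theta$ if $\sum_jG_j$ would exceed $2m$.
2. Run the measurement step with $W_j=G_j$.
3. Return (2) with
$$
\hat\beta=\frac1m\sum_jJ_j,\qquad \hat s=\bar W+\sqrt{(\hat B+2\hat\beta)_+}+m^{-1/2}.
$$

**Theorem 3 (Waiting-time attainment).** Algorithm 1 uses at most $n$ units and is honest. For every $P\in\mathcal P$,

$$
\mathbb E_P\lambda(C)\le K_\alpha\min\Big\{1,\ (n\mu)^{-1/2}+\frac{\mathbb E_T\min\{r,n^{-1/2}\}}{\mu}\Big\}.
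$$

A stratum is kept with probability $r$ and then receives a weight with mean close to $1/r$, unless $r$ is below about $n^{-1/2}$. The two factors cancel, which preserves the estimand. Strata with no take-up cost one unit each.

Algorithm 1 also keeps strata where only always-takers take treatment. Telling these apart from complier strata can take many pairs. The next procedure carries out long comparisons only occasionally and compensates in the weights.

**Algorithm 2 (Screened weights).** Put $m=\lfloor n/18\rfloor$. If $m<20$, return $\Theta$. Otherwise put $\Lambda=3\log m$ and $b=\lfloor m/\Lambda\rfloor\ge2$.

1. Run the waiting step. Stop and return $\Theta$ if $\sum_jG_j$ would exceed $3m$. Put $\hat\gamma=m^{-1}\sum_j\sqrt{G_j}$.

2. At each $X_j$ with $G_j>0$, recruit $\lceil\sqrt{G_j}/\hat\gamma\rceil$ pairs, and let $\hat c_j$ be their mean receipt difference. Put
$$
\hat\mu=\frac1m\sum_jG_j\hat c_j,\qquad \hat v=\frac1m\sum_jG_j^2\hat c_j^2 .
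$$

3. For each $j$ with $0<G_j\le\sqrt b$, draw an independent uniform $U_j$ on $(0,1)$ and set
$$
\ell_j=\frac{\sqrt{G_j}}{\Lambda\hat\gamma},\qquad H_j=\big\lfloor\min\{\ell_j/U_j,\ b/G_j\}\big\rfloor .
$$
Set $H_j=0$ for all other $j$. Return $\Theta$ if $\sum_jH_j>3m$.

4. At each $X_j$, recruit up to $H_j$ pairs in sequence. Let $S_t$ be the sum of the first $t$ receipt differences and $N_t$ the number of them that are nonzero. Stop at the first time $\sigma_j$ with $S_t>\sqrt{\Lambda N_t}$. If this occurs, set $W_j=G_j\max\{1,\sigma_j/\ell_j\}$. Otherwise set $W_j=0$.

5. Run the measurement step and return (2) with
$$
\hat\beta=\hat\mu-\hat B+1/b,\qquad \hat s=\bar W+\Lambda\hat\gamma+\sqrt{\hat v}+\Lambda m^{-1/2}.
$$

**Theorem 4 (Screened attainment).** Algorithm 2 uses at most $n$ units and is honest. For every $P\in\mathcal P$,

$$
\mathbb E_P\lambda(C)\le K_\alpha\min\{1,\ \log(en)\,(t_n^\star)^{-1/2}\}.
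$$

Combining the two procedures gives the main result. Write $\mathbb E_{\rm co}[f]=\mathbb E_T[cf]/\mu$ for expectation among target compliers.

**Theorem 5 (Sequential length frontier).** For every $n$ and $\alpha$ there is one honest procedure with the following properties.

1. For every profile $F$ satisfying Assumption 4,
$$
k_0\min\{1,(t_n^\star)^{-1/2}\}\le V_n^\star(F)\le\sup_{P\in\mathcal P(F)}\mathbb E_P\lambda(C)\le K_\alpha\min\{1,\log(en)(t_n^\star)^{-1/2}\}.
$$

2. For every one-sided profile, both $V_n^\star(F)$ and the procedure's worst-case expected length over $\mathcal P(F)$ equal
$$
\min\Big\{1,\ (n\mu)^{-1/2}+\mathbb E_{\rm co}\min\{1,(\sqrt n\,c)^{-1}\}\Big\}
\tag{3}
$$
up to factors depending only on $\alpha$.

3. Along one-sided profiles $F_n$, $V_n^\star(F_n)\to0$ if and only if $n\mu\to\infty$ and $\sqrt n\,c(X)\to\infty$ in probability among target compliers.

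For an example, let $a=0$, and let $c$ equal $\sqrt\mu$ with probability $\sqrt\mu$ and zero otherwise. Then (3) has order $\min\{1,(n\mu)^{-1/2}\}$, while $\mathbb E_F[c^2]=\mu^{3/2}$. Theorems 2 and 5 give the following conditions for the worst-case expected length to vanish.

| Design | Condition |
|---|---|
| Preplanned, with distinct strata | $n\gg\mu^{-2}$ is necessary |
| Any preplanned design | $n\gg\mu^{-3/2}$ is necessary |
| Sequential | $n\gg\mu^{-1}$ is necessary and sufficient |

## 6 Discussion and limitations

Each term of (1) measures a separate difficulty.

- The first is outcome noise in strata with enough compliers to matter.
- The second is the cost of verifying that the other strata contain few compliers.
- The third is variation of the effect across strata, since only a sample of the complier strata can be found.
- The fourth reflects a set of strata of mass $1/n$ that may never be visited.

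Always-takers can therefore hurt or help. When they are widespread, they mask compliers and enlarge the second term. When they occur mainly alongside compliers, they mark the useful strata and reduce the third.

To see the second effect, let $c=\sqrt p$ on a fraction $p\le1/4$ of the strata, let $r=0$ elsewhere, and take $n\ge p^{-2}$. With no always-takers, $t_n^\star$ has order $np^{3/2}$. With $a=1/2$ on the complier strata, it has order $np$.

Every recruitment decision in both algorithms depends on receipt alone. Outcomes can be collected after recruitment ends.

### 6.1 Limitations and future work

The gains require repeated recruitment from chosen strata. They do not apply to a sample that has already been collected, and we have not determined the frontier when each stratum has limited capacity.

For general profiles the bounds differ by a factor of order $\log n$. We have not shown that any such factor is necessary. The constants come from moment inequalities and would need sharper calibration in applications.

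Relabeling both treatment and encouragement gives the analogous result when the never-taker share is bounded away from one. Our bounds need not match when some strata consist almost entirely of always-takers and others almost entirely of never-takers.

Finally, $V_n^\star(F)$ is a worst case over outcome laws and target laws with the given profile. Low outcome noise or a small number of strata can permit shorter sets.

# Appendices

## A Auxiliary arguments

Put $v=\mathbb E_T[c^2/r]$ and

$$
\omega_n=\sqrt{\kappa_n^\star/n}=\mathbb E_T\min\{c,n^{-1/2}\}+\frac{\mathbb E_T\sqrt r}{\sqrt n}+\sqrt{\frac vn}+\frac1n .
$$

Then $(t_n^\star)^{-1/2}=\omega_n/\mu$. Directly from the definition,

$$
\omega_n\ge\mu/\sqrt n,\qquad \omega_m\le(n/m)\,\omega_n\quad(1\le m\le n).
\tag{4}
$$

The *transcript* of a procedure consists of its data and auxiliary randomness. We use the chain rule for Kullback–Leibler divergence and the inequalities $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Design decisions contribute nothing to the chain rule, because their conditional laws given the past do not depend on $P$.

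**Lemma 1 (Length along a path).** Let $Q_h$, $0\le h\le1$, be transcript laws, and let $h\mapsto\theta_h$ be continuous with $\theta_0=0$. Suppose that for some $\delta\ge0$ and all $h$,

$$
\theta_h\ge\tfrac h2\min\{1,\delta\},\qquad Q_h\{\theta_h\in C\}\ge1-\alpha,\qquad \mathrm{TV}(Q_h,Q_0)\le h/\sqrt\varepsilon .
$$

Then $\mathbb E_{Q_0}\lambda(C)\ge8k_0\min\{1,\delta\}$.

*Proof.* Put $h_0=(1-\alpha)\sqrt\varepsilon/2$. Every $\vartheta\in[0,\theta_{h_0}]$ equals $\theta_h$ for some $h\le h_0$. Hence $Q_0\{\vartheta\in C\}\ge(1-\alpha)/2$. Integrate over $\vartheta$ and apply Tonelli's theorem. ∎

Response laws with binary outcomes form a finite-dimensional simplex. Let $\Pi$ be a distribution on this simplex with $\mathbb E_\Pi[c]>0$. Let $F$ be the induced law of $(a,c)$, and put $\theta(\Pi)=\mathbb E_\Pi[\Delta]/\mathbb E_\Pi[c]$.

In the *reservoir experiment* $Q_\Pi$, target covariates are uniform on $[0,1)$. Each stratum receives an independent response law from $\Pi$ when the design first uses it, and keeps that law afterward.

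**Lemma 2 (Reservoir reduction).** If a procedure covers at every law with uniform $P_T$, then

$$
Q_\Pi\{\theta(\Pi)\in C\}\ge1-\alpha,\qquad \mathbb E_{Q_\Pi}\lambda(C)\le\sup_{P\in\mathcal P(F),\ P_T\text{ uniform}}\mathbb E_P\lambda(C).
$$

*Proof.* Choose a Borel map $\Phi$ that sends the uniform law on $[0,1)$ to $\Pi$. For an integer $k$ and independent uniforms $\xi_0,\dots,\xi_{k-1}$, set

$$
P_x=\Phi\big((kx+\xi_{\lfloor kx\rfloor})\bmod1\big).
$$

For every value of $\xi$, the law of $P_X$ under uniform $X$ is exactly $\Pi$. Each realization therefore has profile $F$ and effect $\theta(\Pi)$. Both asserted inequalities hold for the transcript law averaged over $\xi$.

When the design first enters an interval $[i/k,(i+1)/k)$, the response law it meets has distribution $\Pi$ and is independent of the past. We can thus couple the averaged experiment with $Q_\Pi$ until the design uses two distinct points of one interval.

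The law $Q_\Pi$ does not depend on $k$, and under it the design uses finitely many points. The probability that two distinct ones lie within $1/k$ therefore tends to zero. The averaged transcript law converges to $Q_\Pi$ in total variation, and both inequalities pass to the limit. ∎

**Lemma 3 (Inversion).** Let $K_0\ge1$. Suppose that at $P$ there are a function $\pi:\mathcal X\to[0,1]$ and a number $s>0$ such that:

- **(a)** $\mathbb E\hat A=\mathbb E_T[\pi\Delta]$, $\ \mathbb E\hat B=\mathbb E_T[\pi c]$, and $\beta:=\mathbb E\hat\beta\ge\mathbb E_T[(1-\pi)c]$.
- **(b)** Each of $\hat A$, $\hat B$ and $\hat\beta$ has variance at most $K_0s^2/m$.
- **(c)** $\hat s>0$, $\ \mathbb E\hat s\le K_0s$, and $\mathbb E[(s-\hat s)_+^2/\hat s]\le K_0s$.

Take $L_\alpha=(4+8K_0)\sqrt{32K_0}\,\alpha^{-3/2}$. Then the set (2) covers $\theta$ with probability at least $1-\alpha$, and

$$
\mathbb E\lambda(C)\le K'\,(\beta+s/\sqrt m)/\mu,
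$$

where $K'$ depends only on $K_0$ and $\alpha$.

*Proof.* We have $\mathbb E_T[\Delta-\theta c]=0$ and $|\Delta-\theta c|\le2c$. By (a), $|\mathbb E\hat A-\theta\,\mathbb E\hat B|\le2\beta$. Hence $|\hat A-\theta\hat B|\le2\hat\beta+R$, where

$$
R=|\hat A-\mathbb E\hat A|+|\hat B-\mathbb E\hat B|+2|\hat\beta-\beta| .
$$

Put $\rho=s\sqrt{K_0/m}$. By (b), $\mathbb ER^2\le16\rho^2$. So $R\le\rho\sqrt{32/\alpha}$ with probability at least $1-\alpha/2$.

Considering $\hat s\ge s/2$ and $\hat s<s/2$ separately gives $s/\hat s\le2+4(s-\hat s)_+^2/(s\hat s)$. By (c) and Markov's inequality, $s\le(4+8K_0)\hat s/\alpha$ with probability at least $1-\alpha/2$. On both events $R\le L_\alpha\hat s/\sqrt m$, which proves coverage.

If $\beta+\rho\ge\mu/4$, the length bound follows from $\lambda(C)\le2$. Otherwise $\mathbb E\hat B\ge\mu-\beta\ge3\mu/4$, and Chebyshev's inequality gives

$$
\Pr\{\hat B<\mu/2\}\le16\rho^2/\mu^2\le4\rho/\mu .
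$$

When $\hat B\ge\mu/2$, the length is at most $4(2|\hat\beta|+L_\alpha\hat s/\sqrt m)/\mu$. Take expectations, using $\mathbb E|\hat\beta|\le\beta+\rho$ and (c). ∎

In the next two lemmas the stratum $x$ is fixed and $r=r(x)>0$. Let $\Gamma$ be geometric on $\{1,2,\dots\}$ with success probability $r$. Its size-biased version $\Gamma^*$ satisfies $\mathbb Ef(\Gamma^*)=r\,\mathbb E[\Gamma f(\Gamma)]$. It has the law of $\Gamma_1+\Gamma_2-1$ for two independent copies of $\Gamma$.

**Lemma 4 (Waiting times).** Given $X_j=x$, the variables $G=G_j$ and $J=J_j$ satisfy

$$
\mathbb EG=1-(1-r)^b,\qquad \mathbb EJ=r(1-r)^b\le\min\{r,1/b\},
$$

$$
\mathbb EG^2\le2/r,\qquad \mathbb EG^3\le6/r^2,\qquad \mathbb EG^{1/2}\le\sqrt r,\qquad r\,\mathbb EG^{3/2}\le2\,\mathbb EG^{1/2}.
$$

*Proof.* We have $G=I\min\{\Gamma,b\}$ and $J=I\mathbf 1\{\Gamma>b\}$, with $I$ an independent Bernoulli$(r)$ variable. The first line follows. The next three bounds follow from $\mathbb E\Gamma^2\le2/r^2$, $\mathbb E\Gamma^3\le6/r^3$ and Jensen's inequality.

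The function $f(t)=\min\{t,b\}^{1/2}$ is nondecreasing and subadditive. Therefore

$$
r\,\mathbb EG^{3/2}\le r^2\mathbb E[\Gamma f(\Gamma)]=r\,\mathbb Ef(\Gamma^*)\le2r\,\mathbb Ef(\Gamma)=2\,\mathbb EG^{1/2}.\qquad∎
$$

**Lemma 5 (Boundary crossing).** Let $\Lambda\ge1$. For an unlimited sequence of pairs at $x$, put $\sigma=\inf\{t:S_t>\sqrt{\Lambda N_t}\}$.

1. If $c>0$, then $c^2\,\mathbb E\sigma\le8\Lambda r$.
2. If $a\le1/2$, then $\Pr\{\sigma\le t\}\le te^{-\Lambda/2}+c\sqrt{t/r}$ for all $t>0$.

*Proof.* A receipt difference has mean $c$. It is nonzero with probability $d=r(1-a)+a(1-r)\le2r$.

For part 1, fix an integer $t\ge1$ and put $\tau=\min\{\sigma,t\}$. Since $S_\tau\le1+\sqrt{\Lambda N_\tau}$, Wald's identity and Jensen's inequality give

$$
c\,\mathbb E\tau\le1+\sqrt{\Lambda d\,\mathbb E\tau}.
$$

Either $c\,\mathbb E\tau\le2$ or $c^2\,\mathbb E\tau\le4\Lambda d$. In both cases $c^2\,\mathbb E\tau\le8\Lambda r$. Let $t\to\infty$.

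For part 2, compare with the symmetric law that gives mass $d/2$ to each of $\pm1$. Under that law, $S_t$ is a sum of $N_t$ fair signs conditionally on $N_t$. Hoeffding's inequality and a union bound show that the crossing probability by time $t$ is at most $te^{-\Lambda/2}$.

The chi-square divergence per pair is $c^2/d$. The two crossing probabilities therefore differ by at most $c\sqrt{t/(2d)}$. Finally, $d\ge r/2$ when $a\le1/2$. ∎

## B Proofs of the main results

### Proof of Theorem 1

Fix an honest procedure. We apply Lemma 1 to four paths, with $\delta=\delta_i/\mu$ on path $i$.

**1. Complier outcomes.** Start from the law $P$ in part 2, for which $\theta=0$. Given a function $0\le u\le c$, lower the mean of the compliers' binary $Y(0)$ to $\frac12-\frac{hu}{2c}$. Then $\Delta=hu/2$ and $\theta_h=h\,\mathbb E_T[u]/(2\mu)$.

The response of an encouraged unit is unchanged. For an unencouraged unit, the probabilities of $(D,Y)=(0,0)$ and $(0,1)$ move from $(1-a)/2$ by $\pm hu/2$. The chi-square divergence for one unit is therefore at most

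$$
h^2u(x)^2/\varepsilon .
\tag{5}
$$

Take $u=\min\{c,n^{-1/2}\}$. The transcript divergence is at most $h^2/\varepsilon$, so Lemma 1 applies with $\delta_1=\mathbb E_T\min\{c,n^{-1/2}\}$.

**2. Additional compliers.** Let $P^\dagger$ be the response law of a complier with $Y(0)=0$ and $Y(1)=1$. Start from the same $P$ and replace $P_x$ by

$$
\big(1-h\sqrt{r(x)/n}\big)P_x+h\sqrt{r(x)/n}\,P^\dagger .
$$

With $\delta_2=\mathbb E_T\sqrt{r/n}$, this gives

$$
\theta_h\ge\frac{h\delta_2}{\mu+h\delta_2}\ge\tfrac h2\min\{1,\delta_2/\mu\}.
$$

Under encouragement, $P^\dagger$ produces $(D,Y)=(1,1)$, which has probability $r/2$ under $P_x$. Without encouragement it produces $(0,0)$, which has probability at least $\varepsilon/2$. In either case the chi-square divergence for one unit is at most $2h^2/(\varepsilon n)$. Lemma 1 applies.

These two paths prove part 2. They also apply in part 1, on taking $P_T$ uniform and share functions with law $F$.

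**3. Effects that vary across strata.** Let $r_0$ be a median of $r$ under $F$, and put

$$
q=\mathbb E_F\frac{c^2}{r+r_0},\qquad \eta=\min\{1,(nq)^{-1/2}\},\qquad \phi=\frac{\eta c}{r+r_0}\in[0,1].
$$

Define $\Pi_h$ by drawing $(a,c)$ from $F$ and then a sign in $\{-1,1\}$ with conditional mean $h\phi$. Noncompliers have both outcomes equal to zero. Compliers have binary outcomes with $Y(1)-Y(0)$ equal to the sign. Then $\theta(\Pi_h)=h\delta_3/\mu$, where $\delta_3=\eta q$.

We bound the divergence between the reservoir experiments by enlarging the transcript. Reveal each recruited unit's compliance type. The first time a stratum yields a unit that is not a never-taker, reveal its $(a,c)$ and then its sign.

Put $\rho_k=\mathbb E_F(1-r)^k$. At an unrevealed stratum with $k$ earlier recruits, the conditional law of $(a,c)$ has density $(1-r)^k/\rho_k$ with respect to $F$, whatever the value of $h$. The only conditional laws that depend on $h$ are those of the revealed signs. Each contributes at most $h^2\phi^2$ to the chain rule.

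Let $M_k$ be the expected number, under $Q_{\Pi_h}$, of recruits made at an unrevealed stratum with $k$ earlier recruits. Put $z_k=M_k/\rho_k$. Then

$$
\mathrm{KL}(Q_{\Pi_h}\|Q_{\Pi_0})\le h^2\sum_{k<n}z_k\,\mathbb E_F[\phi^2r(1-r)^k],\qquad \sum_{k<n}z_k\rho_k\le n .
$$

A recruit counted in $M_k$ leaves its stratum unrevealed with probability $\rho_{k+1}/\rho_k$. Thus $M_{k+1}\le M_k\rho_{k+1}/\rho_k$, and $z_k$ is nonincreasing.

For every integer $l\ge1$,

$$
\sum_{k<l}\rho_k\ge\frac12\sum_{k<l}(1-r_0)^k\ge\frac{l}{2(1+lr_0)} .
$$

Since $\min\{1,lr\}(1+lr_0)/l\le r+r_0$, it follows that

$$
\sum_{k<l}\mathbb E_F[\phi^2r(1-r)^k]\le\mathbb E_F[\phi^2\min\{1,lr\}]\le2\,\mathbb E_F[\phi^2(r+r_0)]\sum_{k<l}\rho_k .
$$

The sequence $(z_k)_{k<n}$ is a nonnegative combination of the sequences $\mathbf 1\{k<l\}$. The divergence is therefore at most $2h^2n\eta^2q\le2h^2$. Lemmas 1 and 2 apply.

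**4. Rare strata.** Use the mixture that draws from the distribution $\Pi_0$ of step 3 with probability $1-h/n$ and equals $P^\dagger$ with probability $h/n$. At most $n$ strata are visited, so the total variation distance from $Q_{\Pi_0}$ is at most $h$. The effect is at least $(h/n)/(\mu+h/n)$. Lemmas 1 and 2 apply with $\delta_4=1/n$.

**5. Combination.** Splitting at $r=r_0$ gives $v\le2q+r_0$. Also $\sqrt{r_0}\le2\,\mathbb E_F\sqrt r$ and $\sqrt{q/n}\le\delta_3+\delta_4$. Hence

$$
\omega_n\le\delta_1+3\delta_2+\sqrt2\,\delta_3+(1+\sqrt2)\,\delta_4\le8\max_i\delta_i .
$$

Each path starts at profile $F$. The worst-case expected length over $\mathcal P(F)$ is thus at least $8k_0\min\{1,\max_i\delta_i/\mu\}\ge k_0\min\{1,\omega_n/\mu\}$. Only laws with uniform $P_T$ were used in part 1. ∎

### Proof of Theorem 2

Use reservoir experiments whose response laws are those of step 1 above, with $(a,c)$ drawn from $F$.

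For the first bound take $u=c\min\{1,(n\mathbb E_F[c^2])^{-1/2}\}$, and reveal $(a,c)$ at every stratum used. The strata are chosen before any response is seen, so the shares at each recruit have marginal law $F$. By (5), the transcript divergence is at most $nh^2\mathbb E_F[u^2]/\varepsilon\le h^2/\varepsilon$. Apply Lemmas 1 and 2.

For the second bound take $u=c\min\{1,(n\mu^2)^{-1/2}\}$ and reveal nothing. The strata are distinct, so each unit is a fresh draw from the averaged response law. This is the law in step 1 with $a$, $c$ and $u$ replaced by their means. By (5), the divergence is at most $nh^2(\mathbb E_Fu)^2/\varepsilon\le h^2/\varepsilon$. Apply the same lemmas. ∎

### Proof of Theorem 3

In this proof and the next, we analyze the algorithm without its budget stops. Restoring a stop replaces $C$ by $\Theta$. This preserves coverage and adds at most twice the stopping probability to the expected length.

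Conditionally on the target covariates and all data preceding the measurement step, $\hat A$ and $\hat B$ have means

$$
\frac1m\sum_jW_j\Delta(X_j)\quad\text{and}\quad\frac1m\sum_jW_jc(X_j),\qquad\text{and variances at most }\bar W^2/m.
\tag{6}
$$

The variance bound holds because pair differences lie in $[-1,1]$ and index $j$ receives at least $W_j/\bar W$ pairs.

The case $m=0$ is trivial, so let $m\ge1$. Algorithm 1 uses at most $m+2m+4m\le n$ units. Put

$$
\pi=1-(1-r)^b,\quad p=\mathbb E_T[\pi],\quad \beta=\mathbb E_T[r(1-r)^b],\quad \zeta=m^{-1/2},\quad s=p+\sqrt{\mu+\beta}+\zeta .
$$

Condition (a) of Lemma 3 follows from Lemma 4, (6) and $c\le r$.

Since $G_j\le b\le2\sqrt m$, we have $\mathrm{Var}(\bar W)\le2p\zeta$. The budget stop therefore has probability at most $2\zeta$.

By Lemma 4, $\mathbb E[G_j^2c(X_j)^2]\le2v\le2\mu$. Together with (6) and $|\Delta|\le c$, this bounds the variances of $\hat A$ and $\hat B$ by $(p^2+2p\zeta+2\mu)/m$. Also $\mathrm{Var}(\hat\beta)\le\beta/m$. Thus (b) holds with a numerical constant.

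The statistic $T=\hat B+2\hat\beta$ has mean in $[\mu+\beta,\mu+2\beta]$ and standard deviation at most $Ks\zeta$. Hence $\mathbb E\hat s\le Ks$. Using $(\sqrt x-\sqrt y)_+^2\le(x-y)_+$, we also get

$$
\mathbb E(s-\hat s)_+^2\le2\,\mathrm{Var}(\bar W)+2\,\mathbb E(\mu+\beta-T)_+\le Ks\zeta .
$$

Since $\hat s\ge\zeta$, condition (c) holds. Lemma 3 now gives honesty.

Put $e_m=\mathbb E_T\min\{r,m^{-1/2}\}$. Then $\beta\le e_m$, $\ p/\sqrt m\le2e_m$, and $\sqrt{\beta/m}\le\beta+1/m$. Lemma 3 yields

$$
\mathbb E\lambda(C)\le K_\alpha\Big(\frac{e_m}{\mu}+\frac1{\sqrt{m\mu}}+\frac1{m\mu}\Big)+\frac4{\sqrt m}.
$$

The claim follows from $m\ge n/14$, $\mu\le1$ and $\lambda(C)\le2$. ∎

### Proof of Theorem 4

If $m<20$, the claim follows from (4). Assume $m\ge20$. Let $\mathcal F$ be generated by the target covariates and the waiting step, and write $c_j=c(X_j)$ and $r_j=r(X_j)$. Define $\sigma_j$ from an unlimited sequence of pairs, so that the crossing is observed exactly when $\sigma_j\le H_j$. Given $\mathcal F$, the $W_j$ are independent, and so are the $\hat c_j$.

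**1. Budget.** The algorithm uses at most $m+3m+4m+6m+4m\le n$ units.

The variables $G_j$ lie in $[0,b]$ and have total mean at most $m$. Given $\mathcal F$, the same is true of the $H_j$. Indeed, for each screened index,

$$
\mathbb E[H_j\mid\mathcal F]\le\sum_{t\le b}\ell_j/t\le\Lambda\ell_j,
$$

and these bounds sum to at most $m$.

A variable $\xi\in[0,b]$ satisfies $\mathbb Ee^{\xi/b}\le\exp\{(e-1)\mathbb E\xi/b\}$. Each budget stop thus has probability at most $e^{-m/b}\le m^{-3}$.

**2. Means.** For a screened index and an integer $1\le t\le b/G_j$, we have $\Pr\{H_j\ge t\mid\mathcal F\}=\min\{1,\ell_j/t\}$. The factor $\max\{1,\sigma_j/\ell_j\}$ cancels this probability, so

$$
\tilde W_j:=\mathbb E[W_j\mid\mathcal F]=G_j\,\mathbf 1\{0<G_j\le\sqrt b\}\,\Pr\{G_j\sigma_j\le b\mid X_j,G_j\}.
$$

This is a fixed function of $(X_j,G_j)$. The pairs $(X_j,\tilde W_j)$ are therefore independent and identically distributed.

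Define $\pi(x)=\mathbb E[\tilde W_j\mid X_j=x]$. It is zero when $r=0$. Otherwise

$$
\pi(x)=\Pr\{\Gamma^*\le\sqrt b,\ \Gamma^*\sigma\le b\},
\tag{7}
$$

with $\Gamma^*$ and $\sigma$ independent. In particular $0\le\pi\le1$.

By (6), $\mathbb E\hat A=\mathbb E_T[\pi\Delta]$ and $\mathbb E\hat B=\mathbb E_T[\pi c]$. By Lemma 4, $\mu-1/b\le\mathbb E\hat\mu\le\mu$. Hence condition (a) of Lemma 3 holds, and

$$
\beta\le\mathbb E_T[(1-\pi)c]+1/b .
\tag{8}
$$

**3. Variances.** Put

$$
p=\mathbb E_T[\pi],\quad \gamma=\mathbb E\sqrt{G_1},\quad \zeta=\Lambda/\sqrt m,\quad s=p+\Lambda\gamma+\sqrt v+\zeta,
$$

$$
\tilde W=\frac1m\sum_j\tilde W_j,\qquad \hat\zeta=\zeta+\Lambda\hat\gamma,\qquad T=\frac1m\sum_jr_jG_j^{3/2}.
$$

Lemma 4 gives $\mathrm{Var}(\hat\gamma)\le1/m$, $\ \mathbb ET\le2\gamma$, and $\mathrm{Var}(T)\le6/m$. With the Cauchy–Schwarz inequality and Lemma 4 again,

$$
\mathbb E\hat\zeta^2\le Ks^2,\qquad \Lambda^2\,\mathbb E[\hat\gamma T]\le Ks^2,\qquad \mathbb E[G_j^2c_j^2]\le2v .
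\tag{9}
$$

Whenever $W_j>0$, we have $W_j\le\max\{\sqrt b,\,b/\ell_j\}\le\sqrt m+m\hat\gamma\le m\hat\zeta$. Also $\tilde W_j\le\sqrt m$. Therefore

$$
\mathrm{Var}(\tilde W)\le p\zeta,\qquad \mathrm{Var}(\bar W\mid\mathcal F)\le\hat\zeta\,\tilde W .
\tag{10}
$$

By (9), (10) and Cauchy–Schwarz, $\mathbb E\bar W^2\le Ks^2$.

For a screened index with $c_j>0$, averaging over $U_j$ and using Lemma 5 gives

$$
c_j^2\,\mathbb E[W_j^2\mid\mathcal F]\le c_j^2G_j^2\Big(1+\frac{\mathbb E[\sigma_j\mid X_j]}{\ell_j}\Big)\le c_j^2G_j^2+8\Lambda^2\hat\gamma\,r_jG_j^{3/2}.
$$

For every other index the left side is zero.

Decompose the variance over the measurement step, the screening step, and $\mathcal F$. Using (6), (9) and $|\Delta|\le c$,

$$
m\,\mathrm{Var}(\hat A)\le\mathbb E\bar W^2+\big(2v+8\Lambda^2\mathbb E[\hat\gamma T]\big)+2v\le Ks^2 .
$$

The same bound holds for $\hat B$.

A receipt difference has variance at most $2r$. Hence $\mathrm{Var}(G_j\hat c_j\mid\mathcal F)\le2\hat\gamma r_jG_j^{3/2}$. For any function $f:\mathcal X\to[0,1]$, it follows that

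$$
m\,\mathrm{Var}\Big(\frac1m\sum_jf(X_j)G_j\hat c_j\Big)\le2\,\mathbb E[\hat\gamma T]+2v\le Ks^2 .
\tag{11}
$$

Taking $f=1$ bounds the variance of $\hat\mu$, and so of $\hat\beta$. Condition (b) holds.

**4. The scale statistic.** The same conditional variance bound gives $\mathbb E\hat v\le2v+2\,\mathbb E[\hat\gamma T]$. Thus $\mathbb E\hat s\le Ks$.

Now take $f=c/r$. Expanding a square shows that

$$
\hat v\ge\frac1m\sum_j\big\{2f(X_j)G_j\hat c_j-I_jf(X_j)^2\big\}.
$$

The right side has mean $v-2\,\mathbb E_T[fc(1-r)^b]\ge v-2/b$. Its variance is at most $Ks^2/m$, by (11) and $\mathbb E[I_jf(X_j)^4]\le v$. Since $1/b\le2\Lambda/m\le2\zeta^2$, we obtain

$$
\mathbb E(v-\hat v)_+\le Ks\zeta .
$$

Next,

$$
(s-\hat s)_+^2\le4\big\{(\bar W-\tilde W)^2+(\tilde W-p)^2+\Lambda^2(\hat\gamma-\gamma)^2+(v-\hat v)_+\big\}.
$$

We have $\hat s\ge\hat\zeta\ge\zeta$, and $\hat\zeta$ is $\mathcal F$-measurable. By (10), the first term in braces divided by $\hat\zeta$ has mean at most $p$. Each of the other three has mean at most $Ks\zeta$. This proves condition (c), and Lemma 3 gives honesty.

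**5. Length.** If $r>0$ and $a\le1/2$, then (7) and Lemma 5 give

$$
\pi\le be^{-\Lambda/2}+c\sqrt{b/r}\ \mathbb E(\Gamma^*)^{-1/2}\le m^{-1/2}+c\sqrt m,
$$

because $\mathbb E(\Gamma^*)^{-1/2}=r\,\mathbb E\Gamma^{1/2}\le\sqrt r$. If $a>1/2$, then $\pi\le1\le\sqrt{2r}$. Hence

$$
p\le\mathbb E_T\min\{1,\sqrt m\,c\}+\sqrt2\,\mathbb E_T\sqrt r+m^{-1/2}.
$$

Since $\gamma\le\mathbb E_T\sqrt r$, it follows that $s/\sqrt m\le K\Lambda\omega_m$.

For $c>0$, apply Markov's inequality to the two conditions in (7). Using $\mathbb E\Gamma^*\le2/r$ and Lemma 5,

$$
1-\pi\le\frac2{c\sqrt b}+\frac{16\Lambda}{c^2b}.
$$

Together with $1-\pi\le1$, this gives

$$
c(1-\pi)\le18\min\{c,\sqrt{\Lambda/b}\}\le K\Lambda\min\{c,m^{-1/2}\}.
$$

By (8), $\beta\le K\Lambda\omega_m$. Lemma 3 and step 1 now yield $\mathbb E\lambda(C)\le K_\alpha\Lambda\omega_m/\mu+4m^{-3}$. The theorem follows from (4) and $\lambda(C)\le2$. ∎

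### Proof of Theorem 5

Run Algorithms 1 and 2, each with budget $\lfloor n/2\rfloor$ and noncoverage level $\alpha/2$, and intersect their sets. For $n=1$ return $\Theta$. The union bound gives honesty. The intersection obeys the length bounds of Theorems 3 and 4 with larger constants. Part 1 then follows from Theorem 1.

If $a=0$, then $r=c$, $\ v=\mu$, and $\mathbb E_T\sqrt r\le\sqrt\mu$. Moreover,

$$
\frac{\mathbb E_T\min\{c,n^{-1/2}\}}{\mu}=\mathbb E_{\rm co}\min\{1,(\sqrt n\,c)^{-1}\}.
$$

Thus $\min\{1,\omega_n/\mu\}$ is at least (3), while the bound in Theorem 3 is a constant times (3). This proves part 2.

Finally, positive random variables $Z_n$ satisfy $\mathbb E\min\{1,Z_n^{-1}\}\to0$ exactly when $Z_n\to\infty$ in probability. Applying this to (3) proves part 3. ∎
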